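# The Price of Unknown Position Bias in Two-Sided Market Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A conventional recommender can sort by relevance without knowing how quickly attention decays with rank, because one ranking is optimal for every nonincreasing examination function. We determine how much of this principle survives in two-sided markets. We use the position-based model of Su and Joachims, with known preferences and at most $N$ participants per side. Examination functions are nonincreasing and equal to 1 at the top position.

Suppose the candidates share one unknown function and the employers another. We give a polynomial-time greedy algorithm that outputs one deterministic ranking per candidate. These rankings obtain an $\Omega(\log\log N/\log N)$ fraction of the optimal expected number of matches for all such pairs of functions at once. In the worst case this is optimal up to a constant factor, even for randomized policies and even if both sides share one convex function. Power laws with an unknown exponent in any fixed interval $[1-\delta,1]$ already force a loss factor of $\Omega(\log N/(\log\log N)^2)$. The worst-case loss falls to a constant if both sides share one log-concave function. It rises to $\Theta(\sqrt N)$, for randomized policies, if every participant has their own function.

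## 1 Introduction

The Probability Ranking Principle [11] says that items should be sorted by probability of relevance. Much of its practical value comes from the fact that the resulting ranking does not depend on the position bias. Whether users read one result or a hundred, the same order is optimal.

Su and Joachims [13], and later Su, Bayoumi and Joachims [12], showed that sorting by preference fails in two-sided markets, where candidates compete for the attention of employers. They proposed optimizing all rankings jointly to maximize the expected number of matches. Their optimization takes the examination function as input, and the optimum does depend on it. If employers read every application, many candidates should be sent to the best employer. If employers read only a few, the candidates should be spread out.

Examination functions can be estimated [1, 9], but they vary across applications and users. For this reason Tomita et al. [15] called for *examination-agnostic* rankings and proposed a method based on matching with transferable utility. The evidence for their method is experimental. The more recent method of Tomita [14] again takes the examination functions as input, and the approximation algorithms for two-sided assortment planning in [3, 6] assume a known choice model. To our knowledge, no nontrivial welfare guarantee was known for agnostic rankings in this model, and neither was any limit on what they can achieve.

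The obvious agnostic rules lose a factor linear in the market size. For example, suppose all candidates like one popular employer, each likes one private employer half as much, employers like everyone, and only top positions are examined. Sorting by preference, or by the product of the two preferences, gives one match. A linear number is possible.

Our main contribution is to determine the price of not knowing the position bias. The table shows the worst-case factor that the best policy loses against an optimum that knows the examination functions. Throughout, preferences are known, and examination functions are nonincreasing and equal to 1 at the top position.

| What is known about examination | Worst-case loss | Theorem |
|---|---|---|
| One log-concave function for both sides | $\Theta(1)$ | 7 |
| One power law for both sides, exponent in $[1-\delta,1]$ | $\Omega\big(\frac{\log N}{(\log\log N)^2}\big)$ and $O\big(\frac{\log N}{\log\log N}\big)$ | 5, 6 |
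| One convex function for both sides | $\Theta\big(\frac{\log N}{\log\log N}\big)$ | 5, 6 |
| One function for each side | $\Theta\big(\frac{\log N}{\log\log N}\big)$ | 5, 6 |
| One function for each participant | $\Theta(\sqrt N)$ | 8 |

All bounds concern the true expected number of matches. The upper bounds are achieved in polynomial time, and all but the last use deterministic rankings. The lower bounds allow correlated randomization and unlimited computation.

The closest earlier theory is the simultaneous optimization of all symmetric concave objectives, studied by Kumar and Kleinberg [10], Goel and Meyerson [8], and Cho and Goel [5]. That work gives logarithmic guarantees for fractional resource allocation, and our multi-scale hard instances are in its spirit. It covers a relaxation of our problem when the candidates' function is known and all employer preferences are equal. In general our objective is not symmetric, and the load that a ranking creates is itself unknown.

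We also use three standard tools: blocks of geometrically growing size, as in incremental maximization [4], the exchange argument for greedy maximization [7], and round-robin selection from fair division [2]. The main new step controls congestion between different depths of the rankings. It does so by guessing only the optimal *value*, and constructing from that guess an exposure level for every depth.

## 2 Problem Formulation

Let $\mathcal C$ be a set of $n$ candidates and $\mathcal J$ a set of $m$ employers, and let $N=\max\{n,m,16\}$. We write $p_{cj}=r(c,j)$ for the preference of $c$ for $j$, and $w_{cj}=r(j,c)$ for the preference of $j$ for $c$. Both are known and lie in $[0,1]$. We assume that $\mu:=\max_{c,j}p_{cj}w_{cj}$ is positive, since otherwise no match is possible.

An *examination function* is a nonincreasing map $u:\{1,2,\dots\}\to[0,1]$ with $u(1)=1$. The *cut-off at $\ell$* equals 1 up to position $\ell$ and 0 afterwards. Candidates use a function $u$ and employers use a function $v$. The model of [13] has $u=v$.

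A *policy* $\pi$ is a distribution over profiles consisting of one ranking of $\mathcal J$ per candidate. It is *independent* if the candidates' rankings are independent. Deterministic policies are independent. Given the rankings, candidates act independently, and $c$ applies to $j$ with probability $p_{cj}\,u(\mathrm{rank}_c(j))$. Each employer $j$ then sees its applicants in descending order of $w_{cj}$. It replies to the applicant $c$ in position $k$ with probability $w_{cj}v(k)$. A reply is a match.

Let $\mathbf{SW}(\pi;u,v)$ be the expected number of matches, and let $\mathbf{OPT}(u,v)=\max_\pi\mathbf{SW}(\pi;u,v)$. A policy is *$\rho$-competitive* on a class of pairs if

$$\mathbf{SW}(\pi;u,v)\ge \mathbf{OPT}(u,v)/\rho\qquad\text{for every }(u,v)\text{ in the class.}$$

The policy may depend on the preferences and the class, but not on the pair.

The *exposure matrix* of $\pi$ has entries $x^{\pi,u}_{cj}=\mathbb E[u(\mathrm{rank}_c(j))]$. Inequalities between matrices are entrywise, and $\mathbf 1_S$ is the indicator matrix of a set $S$ of pairs. We write $\mathcal P_d$ for the set of matrices in $[0,1]^{\mathcal C\times\mathcal J}$ in which every candidate's row sums to at most $d$.

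## 3 Examination-agnostic rankings in two-sided markets

We first reduce the two unknown functions to one. We then describe the algorithm, prove its guarantee, and state the matching lower bound.

For a nonnegative matrix $x$, define the load $\Lambda_{jt}(x)=\sum_{c:\,w_{cj}\ge t}p_{cj}x_{cj}$. Put $\lambda_\ell=v(\ell)-v(\ell+1)$ for $\ell<n$ and $\lambda_n=v(n)$, and let

$$\psi_v(z)=\sum_{\ell=1}^n\lambda_\ell\min\{z,\ell\},\qquad U_v(x)=\sum_j\int_0^1\psi_v(\Lambda_{jt}(x))\,dt .$$

The function $\psi_v$ is concave. On $[0,n]$ it linearly interpolates the partial sums $v(1)+\dots+v(k)$. The next lemma is a standard correlation-gap bound (see [16]).

**Lemma 1.** *Every policy satisfies $\mathbf{SW}(\pi;u,v)\le U_v(x^{\pi,u})$. Every independent policy satisfies $\mathbf{SW}(\pi;u,v)\ge(1-1/e)\,U_v(x^{\pi,u})$.*

*Proof.* Let $Z_{jt}$ count the applicants to $j$ with $w_{cj}\ge t$. They occupy the first $Z_{jt}$ positions of $j$'s list, so

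$$\mathbf{SW}=\sum_j\int_0^1\mathbb E\,\psi_v(Z_{jt})\,dt .$$

The mean of $Z_{jt}$ is $\Lambda=\Lambda_{jt}(x^{\pi,u})$, and Jensen's inequality gives the upper bound.

For the lower bound, throw these applicants independently and uniformly into $\ell$ bins. At most $\min\{Z_{jt},\ell\}$ bins are occupied. By independence, each bin is empty with probability at most $e^{-\Lambda/\ell}$. Hence

$$\mathbb E\min\{Z_{jt},\ell\}\ge\ell(1-e^{-\Lambda/\ell})\ge(1-1/e)\min\{\Lambda,\ell\}.\qquad\square$$

**A single objective.** Let $\varphi(z)=z/(1+z)$, and define

$$F(x)=\sum_j\int_0^1\varphi(\Lambda_{jt}(x))\,dt .$$

This function depends only on the preferences. Since $\varphi(z)\le\min\{z,1\}\le2\varphi(z)$,

$$\sum_\ell\lambda_\ell\,\ell F(x/\ell)\;\le\; U_v(x)\;\le\;2\sum_\ell\lambda_\ell\,\ell F(x/\ell).\tag{1}$$

Thus an employer who reads $\ell$ applications has the same effect as replacing $u$ by $u/\ell$. For any nonincreasing $u$ with values in $[0,1]$, let $\Phi(u)=\max_\pi F(x^{\pi,u})$. It will suffice to approximate $\Phi(u)$ whenever $u(1)\ge1/N$.

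We use the following properties for nonnegative matrices.

- **(F1)** $F$ is nondecreasing and concave, and $F(0)=0$. In particular, $F(\sum_i\theta_ix_i)\ge\sum_i\theta_iF(x_i)$ when $\theta_i\ge0$ and $\sum_i\theta_i\le1$.
- **(F2)** $\nabla F$ is entrywise nonincreasing, and $\partial_{cj}F(0)=p_{cj}w_{cj}\le\mu$. Hence $F(x+y)-F(x)$ is nonincreasing in $x$, and $F$ is subadditive.
- **(F3)** For $0\le\eta\le1$, we have $F(x+\eta\mathbf 1_{\{(c,j)\}})-F(x)\ge\frac\eta2\,\partial_{cj}F(x)$.

Property (F3) holds because $\varphi(z+s)-\varphi(z)=\frac{s}{(1+z)(1+z+s)}\ge\frac s2\varphi'(z)$ for $0\le s\le1$.

**Blocks.** Let $A=\lfloor\log_2m\rfloor+1$. A *block assignment* consists of 0/1 matrices $Y^a\in\mathcal P_{2^a}$ for $a=0,\dots,A-1$. It defines deterministic rankings $\sigma_Y$ as follows. Each candidate's ranking lists their employers from $Y^0$, then those from $Y^1$, and so on, skipping repeats. All remaining employers come last.

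**Lemma 2.** *Let $u$ be nonincreasing with values in $[0,1]$ and $u(1)>0$. There are weights $\omega_0,\dots,\omega_{A-1}\in[0,u(1)]$ with the following properties.*

1. *We have $\sum_a\omega_a\le2u(1)$ and $\max_a\omega_a\ge u(1)/2$. Each nonzero weight is at least half of some nonzero value of $u$.*
2. *Every block assignment satisfies $F(\sum_a\omega_aY^a)\le2F(x^{\sigma_Y,u})$.*
3. *We have $\Phi(u)\le8G$, where $G=\max\{F(\sum_a\omega_ay^a):y^a\in\mathcal P_{2^a}\}$.*

*Proof.* Let $h_a$ be $u(\min\{2^{a+1}-1,m\})$ rounded down to an integer power of two, with zero left unchanged. Set $\omega_a=h_a$ if $a$ is the last index with that value of $h_a$, and $\omega_a=0$ otherwise. The nonzero weights are distinct powers of two, so any sum of them is at most twice its largest term. The first claim follows.

A pair in $Y^a$ has rank at most $\min\{2^{a+1}-1,m\}$, and hence exposure at least $\omega_a$. Therefore $\sum_a\omega_aY^a\le2x^{\sigma_Y,u}$, and (F1) gives the second claim.

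For a position $k\le m$, let $b=\max\{0,\lfloor\log_2k\rfloor-1\}$. Then $2^{b+1}-1\le k<2^{b+2}$, so $u(k)\le2h_b=2\omega_a$ for some $a\ge b$. Consequently $u(k)\le2\sum_a\omega_a\mathbb 1[k\le2^{a+2}]$. Given a policy $\pi$, put $y^a_{cj}=\frac14\mathbb P(\mathrm{rank}_c(j)\le2^{a+2})$. Then $y^a\in\mathcal P_{2^a}$ and $x^{\pi,u}\le8\sum_a\omega_ay^a$, which gives the third claim. $\square$

**Drafts.** We fill the blocks by a greedy procedure that we call a *draft*. Each candidate has $d$ slots, where $d\le m$ is a positive integer. There are $M$ teams. Each team has its own *base* matrix $z\ge0$, its own *exposure* $\eta\in(0,1]$, and its own set of pairs $S$, initially empty.

The teams take turns cyclically. On its turn, a team considers the pairs $(c,j)\notin S$ for which $c$ has a free slot. It picks one that maximizes $\partial_{cj}F(z+\eta\mathbf 1_S)$, adds it to $S$, and uses one slot of $c$. Different teams may pick the same pair. Since $d\le m$, a pick is possible until all slots are used, at which point the draft ends. A team's *score* $\gamma$ is the sum of the derivatives of its picks, each evaluated when it was picked.

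**Lemma 3.** *For each team, the final matrix $z^+=z+\eta\mathbf 1_S$ satisfies*

$$\eta\gamma/2\le F(z^+)-F(z)\le\eta\gamma,\tag{2}$$

$$\langle\nabla F(z^+),y\rangle\le(M+1)\gamma+(M-1)\mu\qquad\text{for all }y\in\mathcal P_d.\tag{3}$$

*Proof.* Summing (F3) and the tangent bound for concave functions over the team's picks gives (2).

For (3), it suffices to take $y=\mathbf 1_O$, where $O$ has at most $d$ pairs per candidate. Derivatives only decrease during the draft, so the pairs in $O\cap S$ contribute at most $\gamma$.

Assign the pairs of $O\setminus S$ to distinct turns, giving each pair a turn in which a slot of its candidate was used. At most $M-1$ turns precede the team's first turn, and each pair assigned to one of them contributes at most $\mu$. Charge every other pair to the team's latest turn at or before its assigned turn. The pair was available then, so it contributes at most the derivative of that pick. Each pick is charged at most $M$ times. $\square$

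**The algorithm.** Let $B=\lceil(\log_2N)^{1/4}\rceil$. Let $q$ be the least power of two such that

$$B^{q-1}\ge N^5,\qquad q^2\ge AB^2,\qquad q\ge2B(1+\log_2q).\tag{4}$$

Then $q=O(\log N/\log\log N)$. Call block $a$ *deep* if $2^a\ge2q$, and *shallow* otherwise. There are at most $1+\log_2q\le q/(2B)$ shallow blocks.

- **Step 1 (guess the exposure).** For each block $a$, run a draft with $\lceil2^{a-1}\rceil$ slots and $q$ teams. All bases are zero, and the exposures are $1,B^{-1},\dots,B^{-(q-1)}$.
- **Step 2 (guess the value).** For each *target* $\tau\in\{N^2\mu B^{-i}:0\le i<q\}$, set $z=0$ and process the deep blocks in increasing order. In block $a$, run fresh one-team drafts with base $z$ and $2^a/(2q)$ slots, at exposures $\eta=1,\frac12,\frac14,\dots$. Keep the first draft with $\eta\gamma\le\tau$, and replace $z$ by $z+\eta\mathbf 1_S$.
- **Step 3.** Let $Y^a$ indicate all pairs picked for block $a$ in Step 1 or in a kept draft of Step 2. Output $\sigma=\sigma_Y$.

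Each candidate receives at most $2^a$ pairs in block $a$, as required. Every score is at most $N^2\mu$, so each halving sequence stops after $O(q\log B)=O(\log N)$ drafts. In total there are $O(\log^3N)$ drafts of at most $N^2$ picks each, and the running time is polynomial.

The two steps have different roles. A team in Step 1 receives only about a $1/q$ share of the slots, which leaves employers with spare capacity. This is why its guesses can be a factor $B$ apart, and it is the source of the $\log\log N$ saving. The spare capacity absorbs congestion among about $q/B$ blocks, but there may be $\log_2N$ blocks. Step 2 deals with the others. We will show that, for the right target, it either handles all but $q/B$ blocks or earns enough by itself.

**Lemma 4.** *If $u$ is nonincreasing with values in $[0,1]$ and $u(1)\ge1/N$, then $\Phi(u)\le1538\,q\,F(x^{\sigma,u})$.*

*Proof.* Write $R=F(x^{\sigma,u})$. The first pick in block 0 has $p_{cj}w_{cj}=\mu$ and is ranked first for its candidate. By (F3), $R\ge u(1)\mu/2\ge\mu/(2N)$.

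Replace the values of $u$ below $N^{-3}$ by zero. By (F2), this lowers $\Phi$ by at most $\mu/N\le2R$. Apply Lemma 2 to the truncated function. Let the matrices $y^a$ attain $G$, and put $W=F(\sum_a\omega_aY^a)$. Then

$$\Phi(u)\le8G+2R,\qquad W\le2R,\qquad\mu\sum_a\omega_a\le4R,\qquad\sum_a\omega_a\le2.\tag{5}$$

Every nonzero weight lies in $[N^{-3}/2,1]$. It suffices to prove that $G\le192qR$.

*Choosing the target.* By (F3) and (F2), $\mu/(4N)\le G\le2N^2\mu$. The targets decrease by factors of $B$ from $N^2\mu\ge G/(2A)$ to at most $\mu N^{-3}\le G/(2A)$. So some target satisfies

$$\frac G{2AB}\le\tau\le\frac G{2A}.$$

Fix this target. For each deep block $a$, let $z_a,\eta_a,S_a,\gamma_a$ be the base, exposure, set and score of the kept draft. Put $z_a^+=z_a+\eta_a\mathbf 1_{S_a}$, and let $z$ be the matrix after all deep blocks. By (2),

$$F(z)\le A\tau\le G/2.\tag{6}$$

*What Step 2 earns.* We first show that

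$$\eta_a<1\quad\Longrightarrow\quad\eta_a\gamma_a>\tau/12.\tag{7}$$

Let $T$ be the set from the rejected draft at exposure $2\eta_a$. By (2), $F(z_a+2\eta_a\mathbf 1_T)-F(z_a)>\tau/2$. By concavity, $F(z_a+\eta_a\mathbf 1_T)-F(z_a)>\tau/4$. On the other hand, (2) and (3) with $M=1$ give

$$F(z_a+\eta_a\mathbf 1_T)\le F(z_a^+)+\eta_a\langle\nabla F(z_a^+),\mathbf 1_T\rangle\le F(z_a)+3\eta_a\gamma_a .$$

This proves (7).

Next, add up the matrices $\min\{\omega_a,\eta_a\}\mathbf 1_{S_a}$ over the deep blocks in order. The total is at most $\sum_a\omega_aY^a$, and the partial sum before block $a$ is at most $z_a$. By (F2), concavity and (2), block $a$ increases $F$ by at least $\min\{\omega_a,\eta_a\}\gamma_a/2$. Therefore

$$\sum_{a\text{ deep}}\min\{\omega_a,\eta_a\}\gamma_a\le2W.\tag{8}$$

Call a deep block *light* if $\omega_a\le\eta_a$, and *heavy* otherwise.

*Case 1: at least $q/(2B)$ blocks are heavy.* A heavy block has $\eta_a<1$, so by (7) it contributes more than $\tau/12$ to (8). Thus $\tau\le48BW/q$. By (4) and (5),

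$$G\le2AB\tau\le96AB^2W/q\le96qW\le192qR.$$

*Case 2: fewer than $q/(2B)$ blocks are heavy.* Let $H$ be the set of shallow or heavy blocks with $\omega_a>0$. Then $|H|\le q/B$.

For a light block, apply (3) with $M=1$ to $y^a/(2q)$. Since $z\ge z_a^+$, we get $\langle\nabla F(z),y^a\rangle\le4q\gamma_a$. Subadditivity, concavity, (6) and (8) now give

$$G\le F\Big(z+\sum_{a\text{ light}}\omega_ay^a\Big)+\sum_{a\in H}F(\omega_ay^a)\le\frac G2+8qW+\sum_{a\in H}F(\omega_ay^a).\tag{9}$$

We bound the last sum using Step 1. For $a\in H$, take the team in block $a$ with the largest exposure $\eta'_a\le q\omega_a$. Such a team exists because the smallest exposure is at most $N^{-5}$. Let $S'_a$ and $\gamma'_a$ be its set and score, and put $\theta_a=\omega_a/\eta'_a$.

If $\eta'_a=1$, then $\theta_a=\omega_a$. Otherwise $B\eta'_a>q\omega_a$, so $\theta_a<B/q$. Hence $\sum_{a\in H}\theta_a\le3$, and (F1) and (2) give

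$$W\ge F\Big(\sum_{a\in H}\frac{\theta_a}3\,\eta'_a\mathbf 1_{S'_a}\Big)\ge\frac16\sum_{a\in H}\omega_a\gamma'_a.\tag{10}$$

Now apply (2), and apply (3) with $M=q$ to $y^a/2$:

$$\begin{aligned}F(\omega_ay^a)&\le F(\eta'_a\mathbf 1_{S'_a})+\omega_a\langle\nabla F(\eta'_a\mathbf 1_{S'_a}),y^a\rangle\\&\le\eta'_a\gamma'_a+2\omega_a\big((q+1)\gamma'_a+q\mu\big)\\&\le4q\,\omega_a\gamma'_a+2q\,\omega_a\mu .\end{aligned}$$

By (10) and (5), these terms sum to at most $24qW+8qR$. Substituting into (9) gives $G/2\le32qW+8qR\le72qR$. So $G\le192qR$ in this case too. $\square$

We can now prove the main theorem.

**Theorem 5.** *For every market, the deterministic rankings $\sigma$ are computed in polynomial time from the preferences alone, and they are $O(\log N/\log\log N)$-competitive on the class of all pairs $(u,v)$ of examination functions.*

*Proof.* Lemma 4 applies to $u/\ell$ for every $\ell\le n$. Combining it with Lemma 1 and (1),

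$$\begin{aligned}\mathbf{OPT}(u,v)&\le2\sum_\ell\lambda_\ell\,\ell\,\Phi(u/\ell)\le3076\,q\sum_\ell\lambda_\ell\,\ell F(x^{\sigma,u}/\ell)\\&\le3076\,q\,U_v(x^{\sigma,u})\le5000\,q\,\mathbf{SW}(\sigma;u,v).\qquad\square\end{aligned}$$

**Sub-optimality of every agnostic ranking.** The order of this guarantee cannot be improved. This remains true under the assumptions of [13], where both sides share one convex function. Nearly the same loss is forced by power laws whose exponents are arbitrarily close to that of $v(k)=1/k$.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) For all sufficiently large $N$, there is a market with at most $N$ participants per side in which no policy is $c_0\frac{\log N}{\log\log N}$-competitive on $\{(v,v):v\text{ convex}\}$. The same holds for the class of all pairs of cut-off functions.*

*(b) For every $\delta\in(0,1)$ and all sufficiently large $N$, there is a market with at most $N$ participants per side in which no policy is $c_0\frac{\log N}{(\log\log N)^2}$-competitive on $\{(v,v):v(k)=k^{-\alpha},\ 1-\delta\le\alpha\le1\}$.*

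The proof is in the Appendix.

## 4 Shared vs. Individual Examination

The price of an agnostic ranking depends on how much the participants have in common. We consider one assumption stronger than that of Theorem 5 and one weaker.

**One log-concave function for both sides.** A function is *log-concave* if $v(k)^2\ge v(k-1)v(k+1)$ for all $k\ge2$. Examples are cut-offs and geometric decay at any rate. Such a function has a single characteristic depth. If both sides share it, then the position of a block tells us which employer capacity to plan for. The sharing is necessary, by Theorem 6(a) for pairs of cut-offs.

**Theorem 7.** *There are deterministic rankings, computable in polynomial time, that are $O(1)$-competitive on $\{(v,v):v\text{ log-concave}\}$.*

*Proof.* Fill each block $a$ by a one-team draft with base zero, $2^a$ slots and exposure $2^{-a}$.

Given $v$, let $\kappa$ be the largest $k\le m$ with $v(k)\ge1/2$. If $\kappa=m$, every pair has exposure at least $1/2$, and the claim follows from Lemma 1 and the concavity of $U_v$. Otherwise, log-concavity gives $v(1+i\kappa)\le v(1+\kappa)^i\le2^{-i}$ for $i\ge1$. Hence $\sum_kv(k)\le2\kappa$.

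Choose $d=2^a$ with $2d-1\le\kappa<4d-1$. Let $S$ and $\gamma$ be the set and score of block $a$. Since $\sum_kv(k)\le8d$, every policy has $x^{\pi,v}/8\in\mathcal P_d$. Also $\psi_v(z)\le\min\{z,8d\}\le16d\,\varphi(z/(8d))$. By Lemma 3, $F(y/d)\le3\gamma/d$ for every $y\in\mathcal P_d$. Thus Lemma 1 gives

$$\mathbf{OPT}(v,v)\le16d\max_{y\in\mathcal P_d}F(y/d)\le48\gamma.$$

Under our rankings, the pairs in $S$ have rank at most $2d-1\le\kappa$, and hence exposure at least $1/2$. Moreover, $\psi_v(z)\ge\frac12\min\{z,d\}$ on $[0,n]$. So our exposure matrix $x$ satisfies

$$U_v(x)\ge\tfrac d2F\big(\mathbf 1_S/(2d)\big)\ge\tfrac d4F(\mathbf 1_S/d)\ge\gamma/8 .$$

Lemma 1 completes the proof. $\square$

**One function for each participant.** Now let every candidate $c$ have an unknown examination function $u_c$, and every employer $j$ an unknown examination function $v_j$. The optimum knows all of them. Lemma 1 holds with the same proof if we use $\psi_{v_j}$ for employer $j$. We write $U$ for the resulting objective.

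**Theorem 8.** *With individual examination functions, there is an independent stochastic policy that can be sampled in polynomial time and is $4\lceil\sqrt n\rceil$-competitive. In some market with $n$ candidates and $\lceil\sqrt n\rceil$ employers, no policy has a competitive ratio below $\sqrt n/2$.*

*Proof.* Let $Q=\lceil\sqrt n\rceil$. For each candidate, sort the employers in descending order of $p_{cj}w_{cj}$. Split this list into consecutive groups of size $Q$, with the last group possibly smaller. Put a uniformly random member of group $k$ in position $k$, and append the remaining employers.

The exposure matrix dominates $\underline x$, where $\underline x_{cj}=u_c(k)/Q$ for $j$ in group $k$ of candidate $c$. Write $L(x)=\sum_{c,j}p_{cj}w_{cj}x_{cj}$. Every load of $\underline x$ is at most $n/Q\le Q$. On $[0,Q]$ we have $\psi_{v_j}(z)\ge\min\{z,1\}\ge z/Q$. Hence $L(\underline x)\le Q\,U(\underline x)$.

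Some optimal policy is deterministic. Split its exposure matrix as $x'+x''$, where $x'$ contains the pairs whose group index is at most their position. Then $x'\le Q\underline x$, so $U(x')\le Q\,U(\underline x)$.

If a pair of $x''$ is in position $k$, then group $k$ of its candidate is full, and every member of that group has at least as large a product of preferences. Summing over candidates and positions gives $U(x'')\le L(x'')\le L(\underline x)\le Q\,U(\underline x)$. By subadditivity, $\mathbf{OPT}\le2Q\,U(\underline x)$, and Lemma 1 gives the upper bound.

For the lower bound, take $Q$ employers and set all preferences to 1. Give every candidate the cut-off at 1. Under any policy, some employer receives at most $n/Q$ applications in expectation. Let that employer examine every position, and give the others the cut-off at 1. The policy earns at most $n/Q+Q-1\le2\sqrt n$, while the optimum earns $n$. $\square$

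## 5 Discussion and Future work

With one examination function per side, two-sided markets admit an approximate form of the Probability Ranking Principle. One deterministic ranking per candidate serves every position bias, and the best possible worst-case loss is $\Theta(\log N/\log\log N)$. The lower bounds also show that estimating position bias has a role in these markets beyond debiasing preference estimates. Even with perfectly known preferences, no agnostic method can guarantee a constant fraction of the optimum for all power laws.

Our results are asymptotic. The constants are large and have not been optimized, and we make no empirical claims. Several questions remain. (1) For power laws, the bounds differ by a factor of $\log\log N$. (2) It is open how quickly a platform that observes replies can overcome the lower bounds. (3) It would be useful to combine an agnostic welfare guarantee with the stability constraints proposed in [13].

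## 6 Appendix

This appendix proves Theorem 6.

**The markets.** Let $K\ge16$ be a power of two and let $D=K^2$. There are $n$ identical candidates and $K$ tiers of $d$ employers each. For an employer in tier $i\in\{1,\dots,K\}$, the candidates' preference is $p_i$ and the employer's preference is $w_i=(2/D)^i$. We will take $p_i$ proportional to $D^i$. Moving up one tier then doubles the value of an uncongested exposure and multiplies its load by $D$.

Fix any policy $\pi$. Let $X_i$ be the total expected exposure that a candidate gives to tier $i$ under $u$, averaged over the candidates. Lemma 1 and concavity give

$$\mathbf{SW}(\pi;u,v)\le d\sum_iw_i\,\psi_v(np_iX_i/d).\tag{11}$$

In each part we define numbers $y_i\ge0$ that depend only on $\pi$ and satisfy $\sum_iy_i\le2$. Then $\sum_{s=1}^K\sum_{i\le s}2^{i-s}y_i\le4$, so some $s\in\{1,\dots,K\}$ satisfies

$$\sum_{i\le s}2^{i-s}y_i\le4/K.\tag{12}$$

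We then choose an examination function under which tier $s$ is the right one to recommend.

**Part (a): convex functions and cut-offs.** Take $d=1$, $n=D^K$ and $p_i=D^{i-K}$. Let $y_i$ be the average exposure of tier $i$ under the position weights $(1,1/K,\dots,1/K)$. Choose $s$ as in (12), and let $u=v$, where

$$v(1)=1,\qquad v(k)=\frac1K\max\Big\{0,\,1-\frac k{2D^s}\Big\}\quad(k\ge2).$$

This function is nonincreasing and convex. We have $X_i\le y_i$ and $\psi_v(z)\le1+\min\{z,2D^s\}/K$. By (11),

$$\begin{aligned}\mathbf{SW}&\le\sum_iw_i+\frac{2^s}K\Big(\sum_{i\le s}2^{i-s}y_i+2\sum_{i>s}(2/D)^{i-s}\Big)\\&\le\frac4D+\frac{2^s}K\Big(\frac4K+\frac8D\Big)\le\frac{7\cdot2^s}{K^2}.\end{aligned}$$

If every candidate ranks tier $s$ first, its load is $D^s$. Since $v(k)\ge1/(2K)$ for $k\le D^s$, Lemma 1 gives

$$\mathbf{OPT}\ge(1-1/e)\,\frac{w_sD^s}{2K}\ge\frac{2^s}{4K}.$$

The ratio is at least $K/28$.

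For cut-offs, use the same market and the same $s$. Let $u$ be the cut-off at 1 and $v$ the cut-off at $D^s$. Then $X_i\le y_i$ and $\psi_v(z)=\min\{z,D^s\}$. The same calculation gives $\mathbf{SW}\le5\cdot2^s/K$ and $\mathbf{OPT}\ge(1-1/e)2^s$.

Finally, take the largest power of two $K$ with $K^{2K}\le N$. Then $K=\Theta(\log N/\log\log N)$, which proves (a).

**Part (b): power laws.** Let $\varepsilon=1/\log_2K\le1/4$. Take

$$n=d=D^{K\log_2K},\qquad p_i=\varepsilon D^{i-2K}.$$

Then $K^\varepsilon=2$ and $d^\varepsilon=D^K$. Let $y_i$ be $\varepsilon d^{-\varepsilon}$ times the average total exposure of tier $i$ under the position weights $k^{\varepsilon-1}$. Since $\sum_{k\le Kd}k^{\varepsilon-1}\le(Kd)^\varepsilon/\varepsilon$, we have $\sum_iy_i\le2$.

Choose $s$ as in (12), and set

$$\beta=\varepsilon(2-s/K),\qquad u(k)=v(k)=k^{\beta-1}.$$

Thus $\varepsilon\le\beta\le2\varepsilon\le1/2$ and $d^\beta=D^{2K-s}$.

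For $k\le Kd$ we have $u(k)\le2d^{\beta-\varepsilon}k^{\varepsilon-1}$. Hence $X_i\le2d^\beta y_i/\varepsilon$, and the average load in tier $i$ satisfies $p_iX_i\le2D^{i-s}y_i$. Since $v(k)\le k^{-1/2}$, we also have $\psi_v(z)\le\min\{z,2\sqrt z\}$. Use the linear bound for $i\le s$, and the square-root bound with $y_i\le2$ for $i>s$. Then (11) gives

$$\mathbf{SW}\le dw_s\Big(2\sum_{i\le s}2^{i-s}y_i+4\sum_{i>s}(2/K)^{i-s}\Big)\le\frac{18\,dw_s}K.$$

For comparison, let each candidate independently rank tier $s$ first, in uniformly random order. Every employer in that tier has load

$$p_s\sum_{k\le d}k^{\beta-1}\ge p_s\frac{d^\beta-1}\beta\ge p_s\frac{d^\beta}{4\varepsilon}=\frac14 .$$

Since $\psi_v(z)\ge\min\{z,1\}$, Lemma 1 gives $\mathbf{OPT}\ge(1-1/e)\,dw_s/4\ge dw_s/7$. The ratio is at least $K/126$.

The larger side of the market has $Kd$ participants, and $\log(Kd)=\Theta(K\log^2K)$. The largest power of two $K$ with $Kd\le N$ is therefore $\Theta(\log N/(\log\log N)^2)$. The exponent $1-\beta$ lies in $[1-2\varepsilon,1]$, which is contained in $[1-\delta,1]$ for all sufficiently large $N$. This proves (b). $\square$
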